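# Understanding Synchronization of Noisy Gradient Descent: Model Stability Can Fail in Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Model stability compares two training runs that share their random numbers. For gradient descent with additive Gaussian noise, there is a reason to expect such runs to merge even on non-convex losses: volumes contract at a rate equal to the stationary squared gradient norm. Flandoli, Gess and Scheutzow asked whether every such gradient diffusion is weakly asymptotically stable. This paper answers the question negatively in every dimension $d\ge2$, which is best possible. We construct a smooth, confining planar loss with a positive top Lyapunov exponent, on which two distinct runs almost surely fail to synchronize. Like the Libra framework of Zeng et al., we bound stability and gradient norms on the same process and tune a shared parameter only after combining the bounds. The instability persists for noisy federated averaging with small constant learning rates.

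## 1 Introduction

Stability analysis runs a learning algorithm twice, with slightly different inputs and the same randomness, and measures the distance between the two models (Hardt et al. 2016; Lei and Ying 2020). On non-convex losses with constant learning rates, the standard bounds grow exponentially in time. They charge every step the most negative curvature in the landscape, so one may suspect that the growth is only transient.

Probability theory has a precise form of this suspicion, called *synchronization by noise*. Gradient diffusions driven by the same Brownian motion merge in one dimension. They also merge in higher dimensions under additional hypotheses on the potential or the noise strength. Flandoli, Gess and Scheutzow (2017) reduced weak synchronization, for a broad class of gradient diffusions, to a local property called weak asymptotic stability. They left open whether every gradient diffusion with additive noise has this property.

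Our approach has a parallel in federated learning. In their Libra framework, Zeng et al. (2024) observe that stability bounds and gradient norm bounds concern one process, so shared parameters should be tuned against their combination. Our proof has a similar structure, with the shape of the loss as the parameter.

**Contributions.** We construct a smooth loss on $\mathbb R^2$ for which weak asymptotic stability fails (Theorem 4). A perturbation of size $1/n$ reaches constant mean-square size in time $O(\log n)$ and remains that large forever. The proof combines a lower bound on the stability exponent (Theorem 1) with an upper bound on the sum of that exponent and a weighted gradient norm (Theorem 2). Neither bound determines the sign alone, but together they give an explicit functional of the loss that can be made positive (Theorem 3). Corollary 1 extends the result to federated averaging. Appendix A reviews related work.

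## 2 Problem Formulation

Call a smooth loss $f:\mathbb R^d\to\mathbb R$ *regular* if its derivatives of order at least two are bounded and $\nabla f(x)-x$ is bounded. We study

$$dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dW_t. \tag{1}$$

Any other positive noise strength is obtained by rescaling $f$ and time. The invariant probability measure is $\gamma\propto e^{-f}dx$. Write $\varphi_t(x)$ for the solution started at $x$, with the same $W$ for all $x$, and let $J_t(x)=\nabla\varphi_t(x)$.

The federated counterpart has $N$ clients with losses $f_i$ whose average is $f$.

> **Algorithm 1: Noisy federated averaging**
>
> In each round $j=0,1,\dots$:
> 1. Every client copies the server model $x^j$.
> 2. Client $i$ takes $K$ steps $x\leftarrow x-\eta\nabla f_i(x)+\sqrt{2N\eta}\,\xi$, with independent standard Gaussian vectors $\xi$.
> 3. The server averages the resulting models to obtain $x^{j+1}$.

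The noise is normalized so that its average over clients matches (1).

**Definition 1 (Flandoli, Gess and Scheutzow 2017).** The flow is *weakly asymptotically stable* on a nonempty open set $O$ if there are deterministic times $t_k\to\infty$ and an event $E$ of positive probability such that, for all $x,y\in O$,

$$\mathbf 1_E\,|\varphi_{t_k}(x)-\varphi_{t_k}(y)|\to0\quad\text{in probability.}$$

## 3 Tipping the Balance between Model Stability and Gradient Norms

### 3.1 Establishing the Landscape

A classical identity connects the two quantities.

**Proposition 1 (Volume contraction).** For a regular loss, almost surely,

$$\lim_{t\to\infty}\frac1t\log\det J_t(x)=-\int|\nabla f|^2d\gamma<0.$$

*Proof.* Liouville's formula gives $\log\det J_t=-\int_0^t\Delta f(X_s)ds$. Apply the ergodic theorem and integrate by parts. ∎

**Remark (The role of dimension).** For $d=1$, this is the Lyapunov exponent, and synchronization is known. A planar counterexample must stretch one direction while shrinking area.

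We first build a periodic potential. Each cell contains a circular plateau with a steep rim, surrounded by a shallow moat. Throughout, write

$$r=|x|,\qquad \rho=r^{-2},\qquad A=1+\rho,\qquad B=1-\rho.$$

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. A *profile* is a smooth function $P:[1,\infty)\to\mathbb R$ with $P=1$ on $[1,2]$ and $P=0$ on $[4,\infty)$. For small $a>0$, put $w=a^{4/a}$ and define a radial function $V$ by

$$V'(r)=-a\,\chi\!\left(\frac{r-1}{w}\right)\frac{P(r)}{B(r)},\qquad V=0\ \text{ for }r\ge4. \tag{2}$$

Here $V'=0$ for $r\le1+w$. We regard $V$ as a smooth function on the square torus of side $6/a$.

Run (1) with potential $V$. A perturbation obeys $\dot\delta=-\nabla^2V(X)\delta$. Its direction $\hat\delta=\delta/|\delta|$, together with $X$, forms a Feller process on a compact space.

Let $\mu$ be any finite stationary measure of this process, normalized so that its $x$-marginal is $e^{-V}dx$. Its unnormalized stability exponent is

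$$\Lambda(\mu)=-\int\hat\delta^\top\nabla^2V\,\hat\delta\;d\mu.$$

Let $\nu,\tau$ be the radial and tangential unit vectors at $x$, and let $\delta_\nu,\delta_\tau$ be the corresponding components of $\delta$. In Theorems 1–3 and their proofs, $P$ is fixed, $a$ is sufficiently small, and constants do not depend on $a$ or $\mu$.

### 3.2 Model Stability and Gradient Norm Bounds

For $r>1$, define

$$q=\frac{B^2\delta_\nu^2}{A^2\delta_\tau^2+B^2\delta_\nu^2},\qquad \Gamma=(1-q)\frac{P}{rA}+q\frac{P'}{B}.$$

The function $\Gamma$ is bounded and vanishes for $r\ge4$.

**Theorem 1 (Model stability).** Every stationary measure satisfies

$$\Lambda(\mu)\ge a\int_{r>1}\Gamma\,d\mu-Ca^2.$$

In particular, $\Lambda(\mu)\ge-Ca$.

**Sketch of proof.** Measure the perturbation by $(A^2\delta_\tau^2+B^2\delta_\nu^2)^{1/2}$. The logarithm of this length is subharmonic in $x\ne0$, and the steepest part of the rim contributes with a favorable sign.

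This bound involves the unknown distribution of directions. The gradient norm supplies the missing information.

**Theorem 2 (Gradient norms against stability).** Every stationary measure satisfies

$$\Lambda(\mu)+\frac12\int|\nabla V|^2\,|\hat\delta_\nu|^3\,d\mu\le Ca^{-4}.$$

**Sketch of proof.** Weighting the radial component by $e^V$ cancels $V''$ and leaves a negative multiple of $(V')^2$. A suitable norm preserves this sign in two dimensions, up to controlled errors.

**Remark (Reading the trade-off backwards).** The integral of $|\nabla V|^2$ over the rim is much larger than $a^{-4}$. Since Theorem 1 bounds $\Lambda$ from below, Theorem 2 forces perturbations at the rim to be almost tangential.

### 3.3 Joint Tuning and the Counterexample

**Theorem 3 (Joint bound).** As $a\to0$, uniformly over stationary measures,

$$\Lambda(\mu)\ge a\,I(P)-o(a),\qquad I(P)=-4\pi\int_1^\infty \frac{P\,B\,\rho^2}{(1+\rho^2)^2}\,dr.$$

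There are profiles with $I(P)>0$.

**Sketch of proof.** Alignment at the rim is a boundary condition, and it determines the limiting distribution of directions outside the rim. Substitution in Theorem 1 gives $I(P)$. To make it positive, take $P$ sufficiently negative inside $(2,4)$. Appendices B and C prove Theorems 1–3.

**Remark (Why the tuning must be joint).** Increase the slope $V'$ by $a\varsigma(r)$, where $\varsigma\ge0$ is supported in $(2,4)$. Then $I$ changes by

$$4\pi\int\frac{\varsigma\rho^2}{1+\rho^2}\,dr-8\pi\int\frac{\varsigma\rho^3}{(1+\rho^2)^2}\,dr.$$

The second term is the Hessian's action on the perturbation, and it is stabilizing. The first is the gradient's action on the trajectory, and it is larger. Considering the Hessian alone gives the wrong sign.

Confining many periodic cells gives the main result.

**Theorem 4 (Failure of synchronization).** There are a regular loss $f$ on $\mathbb R^2$ and constants $p,c>0$ with the following properties.

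1. For each $x$ there is $C_x<\infty$ such that, for all $y\ne x$ and $t\ge0$,
$$\mathbb E|\varphi_t(x)-\varphi_t(y)|^{-p}\le C_x\left(1+e^{-ct}|x-y|^{-p}\right). \tag{3}$$
2. For each $x$ and $\delta\ne0$, almost surely $\liminf_{t\to\infty}t^{-1}\log|J_t(x)\delta|\ge c/p$.
3. The flow is not weakly asymptotically stable on any nonempty open set. For $x\neq y$, the probability that $|\varphi_t(x)-\varphi_t(y)|\to0$ is zero.

For every $d>2$, the regular loss $f(x_1,x_2)+\frac12\sum_{k>2}x_k^2$ also has a positive top Lyapunov exponent and is nowhere weakly asymptotically stable.

**Corollary 1 (Federated averaging).** Fix smooth client losses $f_1,\dots,f_N$ with bounded second and third derivatives, whose average is the planar loss of Theorem 4. There is $h_0>0$ such that, whenever $K\eta\le h_0$, two runs of Algorithm 1 with shared noise satisfy (3) at the times $t=jK\eta$. The constants may depend on the clients but not on $K$ or $\eta$.

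Both statements are proved in Appendix D.

## 4 Discussions

**The instability is permanent.** Suppose a single update displaces one run by $1/n$. By (3) and Jensen's inequality,

$$\mathbb E|\varphi_t(x)-\varphi_t(y)|^2\ge(2C_x)^{-2/p}\qquad\text{for all }t\ge(p/c)\log n.$$

The loss is fixed and does not depend on $n$. In Corollary 1 the clients may be identical, so heterogeneity is not the cause.

**Long rounds can restore stability.** Let $N$ clients run independent copies of (1) for time $t$ before averaging, and let $L$ bound the Hessian. Equation (9) below bounds the mean separation by $Ce^{-\alpha t}|x-y|$, while each individual separation is at most $e^{Lt}|x-y|$. One round therefore multiplies the mean-square separation by at most

$$C^2e^{-2\alpha t}+e^{2Lt}/N.$$

Balancing the convergence and stability terms at $t=\log N/(2\alpha+2L)$ gives $O(N^{-\alpha/(\alpha+L)})$, which is a contraction for large $N$.

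## 5 Conclusion

Nondegenerate additive noise does not always synchronize a gradient system, and two is the smallest dimension in which it fails. The proof uses a gradient norm bound to locate the perturbation directions and a stability bound to show that those directions expand.

## Appendices

- Appendix A discusses related work and limitations.
- Appendix B collects auxiliary identities.
- Appendix C proves Theorems 1–3.
- Appendix D proves Theorem 4 and Corollary 1.

## A. Related Works & Limitations

**Synchronization of gradient systems.** Crauel and Flandoli (1998) treat the one-dimensional double well, and Tearne (2008) treats small noise under nondegeneracy assumptions. Flandoli, Gess and Scheutzow (2017) obtain negative exponents in several regimes, including certain radial potentials and sufficiently large or small noise under suitable hypotheses. Gess and Tsatsoulis (2024) handle systems with degenerate minima in infinite dimensions.

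**Failure of synchronization in other models.** Known examples use non-gradient drift (Chemnitz and Engel 2023), degenerate noise (Vorkastner 2018), or spatially varying noise (Le Jan 1985; Baxendale and Harris 1986). Charles and Rush (2022) obtain circulating federated dynamics from a non-conservative server field. To our knowledge, no counterexample was known for (1).

**Reflected Brownian motion.** This is the closest earlier work. Burdzy, Chen and Pal (2013) prove non-synchronization outside a small ball in a three-dimensional torus. Burdzy, Chen and Jones (2006) derive a formula for the planar exponent and find that their expression vanishes for the exterior of a disc. That borderline case suggested our plateau. The moat changes the sign.

**Borrowed tools.** Equation (4) is the Furstenberg–Khasminskii formula. Passing from stationary measures to uniform expansion follows Furstenberg and Kifer (1983). Negative moments of the two-point motion go back to Baxendale and Stroock (1988).

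**Limitations.** We give no numerical value for the exponent and report no experiments. The result concerns runs with shared noise. Their marginal laws still converge, so it does not imply overfitting. We also do not settle the question of Burdzy, Chen and Jones for purely reflected motion in bounded planar domains.

## B. Auxiliary Identities

The generator of $(X,\delta)$ is

$$\mathcal L=\Delta_x-\nabla V\cdot\nabla_x-(\nabla^2V\delta)\cdot\nabla_\delta.$$

For every smooth $\psi(x,\hat\delta)$, stationarity gives

$$\int\mathcal L\psi\,d\mu=0,\qquad \int\mathcal L(\log|\delta|+\psi)\,d\mu=\Lambda(\mu). \tag{4}$$

Let $\vartheta$ be the polar angle of $x$. With $\delta$ fixed, $\partial_\vartheta\delta_\nu=\delta_\tau$ and $\partial_\vartheta\delta_\tau=-\delta_\nu$. For $F=F(r,\delta_\nu,\delta_\tau)$,

$$\mathcal LF=F_{rr}+\frac{F_r}{r}+\frac{\partial_\vartheta^2F}{r^2}-V'F_r-V''\delta_\nu F_{\delta_\nu}-\frac{V'}r\delta_\tau F_{\delta_\tau}. \tag{5}$$

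Put $s=r-1$. Since $1/B=1/(2s)+O(1)$ for $0<s\le3$, equation (2) yields

$$V=\frac a2\log\frac1{\max(s,w)}+O(a)\qquad(r\le4). \tag{6}$$

Thus $-Ca\le V\le2\log(1/a)+Ca$ everywhere, and $e^{-V}\le Ca^2$ on the plateau. Moreover, $|V'|\le Ca/s$ for $s>0$, and $|V''|\le Ca/s^2$ for $s\ge2w$.

We use the cutoffs $\zeta_0(r)=\chi(4r)$ and $\zeta_\infty(r)=1-\chi(ar)$.

## C. Joint Analysis of Model Stability and Gradient Norms

### Step 1: Model Stability (Proof of Theorem 1)

Identify $\mathbb R^2$ with $\mathbb C$, and set $\omega=(\hat\delta/\tau)^2$. Then

$$1+\rho\omega=1-\hat\delta^2/x^2,\qquad |1+\rho\omega|^2=A^2\hat\delta_\tau^2+B^2\hat\delta_\nu^2.$$

For fixed $\delta$, the first expression is holomorphic in $x\ne0$ and vanishes only when $r=1$. Hence

$$\psi_\varepsilon=\tfrac12\log\left(|1+\rho\omega|^2+\varepsilon^2\right)$$

is subharmonic in $x\ne0$, and $\psi_0$ is harmonic for $r\notin\{0,1\}$.

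Apply (4) to $\Psi_\varepsilon=\log|\delta|+\zeta_0\zeta_\infty\psi_\varepsilon$ with $\varepsilon>0$. On $1/2\le r\le1+w$, the potential is constant, so $\mathcal L\Psi_\varepsilon\ge0$. Outside this annulus, $\mathcal L\Psi_\varepsilon\to\mathcal L\Psi_0$ uniformly as $\varepsilon\to0$. Therefore $\Lambda(\mu)$ is at least the integral of $\mathcal L\Psi_0$ over the complement of the annulus.

The inner cutoff contributes $O(a^2)$, because its integrand is bounded and $e^{-V}\le Ca^2$ there. The outer cutoff also contributes $O(a^2)$, because its integrand is $O(a^4)$ on a region of area $O(a^{-2})$.

For $1+w\le r\le1/a$, we have $\Psi_0=\frac12\log(A^2\delta_\tau^2+B^2\delta_\nu^2)$ and $\Delta_x\Psi_0=0$. Using $(rA)'=B$ in (5),

$$\mathcal L\Psi_0=(1-q)\frac{-V'B}{rA}+q\frac{(-V'B)'}B
=a\chi(s/w)\Gamma+\frac{aqP}{wB}\chi'(s/w).$$

The last term is nonnegative, since $P=1$ on its support. Replacing $\chi(s/w)$ by $1$ on $\{r>1\}$ changes the integral by $O(aw)$. This proves the first assertion. The second follows because $\Gamma$ is bounded and $\mu(r\le4)\le C$. ∎

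### Step 2: Gradient Norms (Proof of Theorem 2)

Define

$$\kappa(r)=1+\bigl(1-\chi(4|s|)\bigr)\left(\sqrt{s^2+w^2}-1\right).$$

This function is smooth, lies in $(0,1]$, equals $1$ for $|s|\ge1/2$, and is comparable to $\min(1,|s|+w)$. We have

$$|\kappa'|\le C,\qquad|\kappa''|\le C/\kappa,\qquad |V'|\le C/\kappa.$$

Set

$$y=(u,v)=(e^V\delta_\nu,\delta_\tau),\qquad S=\sqrt{u^2+\kappa^2v^2},\qquad U=\log(|y|+S).$$

Regard $U$ as a function of $(\kappa,u,v)$, and write $D=u\partial_u$. Its total radial derivative is $V'DU+\kappa'U_\kappa$, and homogeneity gives $vU_v=1-DU$. The two terms containing $V''$ in (5) cancel, leaving

$$\begin{aligned}
\mathcal LU={}&(V')^2(D^2-D)U+\frac{V'}r(2DU-1)+2V'\kappa'DU_\kappa\\
&+(\kappa')^2U_{\kappa\kappa}+\left(\kappa''+(r^{-1}-V')\kappa'\right)U_\kappa+r^{-2}\partial_\vartheta^2U.
\end{aligned}$$

Every term is invariant under scaling $y$, so evaluate at $|y|=1$. Then $\max(|u|,\kappa)\le S\le|u|+\kappa$. In general $DU=u^2/(|y|S)$, and direct differentiation gives

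$$0\le DU\le1,\qquad 0\le U_\kappa\le1,\qquad |DU_\kappa|=\frac{\kappa u^2v^2}{S^3}\le1,\qquad U_{\kappa\kappa}\le\frac{u^2v^2}{S^3}\le\frac1\kappa.$$

For the leading term,

$$(D^2-D)U=\frac{\kappa^2u^2v^2}{S^3}-\frac{u^4}{S}\le\kappa-\frac{u^4}{|u|+\kappa}\le2\kappa-|u|^3.$$

For the angular term, $|\partial_\vartheta y|\le e^{|V|}$ and $\partial_\vartheta^2y=-y$. Also,

$$\nabla_y^2U\preceq\frac{1+1/S}{1+S}\,\mathrm{Id}\preceq\frac1\kappa\,\mathrm{Id}.$$

Since $y\cdot\nabla_yU=1$, it follows that $\partial_\vartheta^2U\le e^{2|V|}/\kappa$.

Finally, $|u|\ge\min(1,e^V)|\hat\delta_\nu|$ and $V\ge-Ca$. Thus, for $1/2\le r\le4$,

$$\mathcal LU\le-\tfrac12(V')^2|\hat\delta_\nu|^3+Ce^{2|V|}/\kappa. \tag{7}$$

Let $\Phi=\log|\delta|+\zeta_0(U-\log|\delta|)$. For $r\ge4$, it equals $\log(2|\delta|)$, so it extends smoothly over the torus with $\mathcal L\Phi=0$ there.

For $r\le1/2$, the potential is constant and $\kappa=1$. There $U-\log|\delta|$ is independent of $r$ and bounded by $\log2+|V|$. The angular estimate then shows that $\mathcal L\Phi$ obeys (7) in this region too.

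Integrating and using (4) and (6),

$$\Lambda(\mu)+\frac12\int(V')^2|\hat\delta_\nu|^3d\mu
\le C\int_{r\le4}\frac{e^{2|V|-V}}{\kappa}\,dx
\le Ca^{-2}\log\frac1w\le Ca^{-4}.\qquad∎$$

### Step 3: Joint Tuning (Proof of Theorem 3)

Put $b=a^7$ and $\mathcal A=\{b\le s\le2b\}$. For small $a$, we have $b\ge2w$ and $|V'|\ge a/(4b)$ on $\mathcal A$. Theorems 1 and 2 imply

$$b^{-1}\int_{\mathcal A}|\hat\delta_\nu|^3d\mu\le Cba^{-6}=Ca.$$

Since $\mu(\mathcal A)\le Cb$ and $|\omega-1|=2|\hat\delta_\nu|$, Hölder's inequality gives

$$b^{-1}\int_{\mathcal A}|\omega-1|\,d\mu\le Ca^{1/3}. \tag{8}$$

By (6), we also have $V\to0$ uniformly on $\{s\ge b\}$.

**Lemma 1 (Limiting directions).** For each integer $k\ge0$ and $\beta\in C_c^\infty((1,\infty))$, uniformly over stationary measures,

$$\int\beta(r)\omega^k\,d\mu\longrightarrow2\pi\int_1^\infty\beta(r)\rho^k\,r\,dr.$$

*Proof.* The case $k=0$ follows from $V\to0$. For $k\ge1$, define

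$$g(r)=-\frac1{4k}\left[r^{-2k}\int_1^r(t^{2k}-t^{-2k})\beta(t)t\,dt+(r^{2k}-r^{-2k})\int_r^\infty t^{-2k}\beta(t)t\,dt\right].$$

Then

$$g''+g'/r-4k^2g/r^2=\beta,\qquad g(1)=0,\qquad g'(1)=-\int_1^\infty\beta\rho^kr\,dr.$$

For large $r$, the function $g$ is a constant multiple of $r^{-2k}$. Since $\partial_\vartheta^2\omega^k=-4k^2\omega^k$, we have $\Delta_x(g\omega^k)=\beta\omega^k$.

Put $g_b=\chi(s/b)g$ and apply (4) to the smooth function $F=\zeta_\infty g_b\omega^k$, extended by zero to $r\le1$. Take $a$ small enough that $\beta$ is supported between the two cutoffs. There are four contributions.

- On $b\le s\le3$, we have $|F|\le Cs$ and $|F_r|\le C$. The terms involving $V$ in (5) are therefore $O(a/s)$. Their integral is $O(a\log(1/b))=o(1)$.
- The outer cutoff contributes $O(a^{2k})$.
- Between the cutoffs, the Laplacian contributes $\int\beta\omega^kd\mu$.
- On $\mathcal A$, the Laplacian is $g_b''\omega^k+O(1)$, with $|g_b''|\le C/b$. By (8), replacing $\omega^k$ by $1$ costs $o(1)$. Since $re^{-V}\to1$ uniformly there, the contribution is $2\pi\int_{1+b}^{1+2b}g_b''dr+o(1)=2\pi g'(1)+o(1)$.

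These contributions sum to zero, which proves the lemma. ∎

The identity $\operatorname{Re}\omega=\hat\delta_\tau^2-\hat\delta_\nu^2$ gives

$$q=\frac B2\operatorname{Re}\frac{1-\omega}{1+\rho\omega}.$$

The power series in $\omega$ converges uniformly on $\{r\ge1+\varepsilon\}$. Cutting off $\Gamma$ smoothly within distance $2\varepsilon$ of the unit circle changes its integral by $O(\varepsilon)$, uniformly in $a$. Lemma 1 therefore lets us replace $\omega$ by $\rho$ in the limit. This replaces $q$ by $B^2/(2+2\rho^2)$ and $1-q$ by $A^2/(2+2\rho^2)$. Using $(rB)'=A$,

$$\int_{r>1}\Gamma\,d\mu\longrightarrow\pi\int_1^\infty\frac{AP+rBP'}{1+\rho^2}\,dr
=\pi\int_1^\infty\frac{(rBP)'}{1+\rho^2}\,dr=I(P).$$

The last step is integration by parts, with $B(1)=0$ and $(\rho^2)'=-4\rho^2/r$. Theorem 1 now gives the claimed bound.

Subtracting from $P$ a large multiple of a nonzero, nonnegative bump supported in $(2,4)$ makes $I(P)>0$. ∎

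## D. From the Periodic Landscape to Diffusions and Federated Averaging

Fix $P$ and $a$ such that $\Lambda(\mu)>0$ for every stationary measure. Lift $V$ periodically to $\mathbb R^2$, and write $J_t^V$ for the Jacobian of its flow. Constants may now depend on $V$.

### Confining the Landscape

There is $T\ge1$ such that

$$\mathbb E\log|J_T^V(x)\delta|\ge5\qquad\text{for all }x\text{ and }|\delta|=1.$$

Otherwise, choose times tending to infinity and initial conditions violating this inequality. The time-averaged laws of $(X,\hat\delta)$ on the torus have a stationary subsequential limit. Because $\frac d{dt}\log|\delta|=-\hat\delta^\top\nabla^2V\hat\delta$, that limit has $\Lambda\le0$, a contradiction.

For $R\ge1$, define

$$f(x)=\bigl(1-\chi(|x|-R)\bigr)V(x)+\tfrac12\chi(|x|-R)(|x|-R)^2.$$

This loss is regular and equals $V$ on $\{|x|\le R+1\}$. The Hessians of $f$ and $V$ are bounded by some $L$ independent of $R$. For the flow of $f$, put

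$$G(x)=\min_{|\delta|=1}\mathbb E\log|J_T(x)\delta|.$$

Grönwall's inequality shows that $|G|\le LT$ and that $G$ is Lipschitz.

Since $\nabla V$ is bounded, a path starting in $\{|x|\le R-\sqrt R\}$ stays in $\{|x|<R\}$ until time $T$ with probability tending uniformly to one as $R\to\infty$. On that event, the two Jacobians coincide. Hence $G\ge4$ on the smaller disc for large $R$. Since $V$ is bounded, the $\gamma$-measure of that disc also tends to one. Fix $R$ so that

$$\bar G:=\int G\,d\gamma\ge3.$$

We use the following consequence of Eberle (2016). Suppose $\nabla f$ is Lipschitz and $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge c_0|x-y|^2$, with $c_0>0$, whenever $|x-y|$ is sufficiently large. Then there are $C,\alpha>0$ such that, for every Lipschitz function $F$,

$$|\mathbb EF(\varphi_t(x))-\mathbb EF(\varphi_t(y))|\le Ce^{-\alpha t}\operatorname{Lip}(F)|x-y|. \tag{9}$$

Regular losses satisfy these hypotheses. Consequently,

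$$H_0(x)=\sum_{k\ge0}\left(\bar G-\mathbb EG(\varphi_{kT}(x))\right)$$

converges, is Lipschitz, and satisfies $H_0(x)-\mathbb EH_0(\varphi_T(x))=\bar G-G(x)$.

By variation of constants, $\varphi_T(x)$ is the sum of $e^{-T}x$, a uniformly bounded term, and a Gaussian vector that does not depend on $x$. Thus $\mathbb E|\varphi_T(x)|\le|x|/2+C_1$ for some $C_1\ge1$. The Lipschitz function $H=H_0+|x|/C_1$ satisfies

$$G(x)+H(x)-\mathbb EH(\varphi_T(x))\ge2+\frac{|x|}{2C_1}. \tag{10}$$

### Separating Two Runs

**Lemma 2 (Negative moments).** For every $M\ge e^{LT}$, there are $\varepsilon,p,c>0$ with the following property. Let $\Theta$ be a random $C^1$ map of $\mathbb R^2$, coupled with $\varphi_T$, such that for all $x,y$:

- **(a)** $M^{-1}|x-y|\le|\Theta(x)-\Theta(y)|\le M|x-y|$, and $\nabla\Theta$ is $M$-Lipschitz;
- **(b)** $\mathbb E\exp|\Theta(x)-\mathbb E\Theta(x)|\le M$;
- **(c)** $\mathbb E|\Theta(x)-\varphi_T(x)|+\mathbb E\|\nabla\Theta(x)-J_T(x)\|\le\varepsilon(1+|x|)$.

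Apply the same sequence of independent copies of $\Theta$ to $x_0=x$ and $y_0=y\ne x$. Then

$$\mathbb E|x_k-y_k|^{-p}\le C_x\left(1+e^{-ck}|x-y|^{-p}\right).$$

*Proof.* Set

$$Z=\log\frac{|\Theta(x)-\Theta(y)|}{|x-y|}+H(x)-H(\Theta(x)).$$

The logarithm is $M$-Lipschitz on $[1/M,\infty)$. If $|x-y|\le r_0$, conditions (a), (c) and (10) give

$$\mathbb EZ\ge2+\frac{|x|}{2C_1}-M^2r_0-(M+\operatorname{Lip}H)\,\varepsilon(1+|x|).$$

Choose $r_0$ and $\varepsilon\le1/4$ so that the right side is at least $1$ for every $x$.

By (a) and (b), $|Z-\mathbb EZ|$ has a uniformly bounded exponential moment of some positive order. The inequality $e^z\le1+z+z^2e^{|z|}$ then shows that, for a sufficiently small $\theta>0$,

$$\mathbb Ee^{-\theta Z}\le e^{-\theta}(1+C\theta^2)\le e^{-\theta/2}.$$

We also require $\theta\operatorname{Lip}H\le1$.

If instead $|x-y|>r_0$, then $|\Theta(x)-\Theta(y)|\ge r_0/M$. Therefore $m_k=\mathbb E[e^{\theta H(x_k)}|x_k-y_k|^{-\theta}]$ satisfies

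$$m_{k+1}\le e^{-\theta/2}m_k+(M/r_0)^\theta\,\mathbb Ee^{\theta H(x_{k+1})}. \tag{11}$$

Conditions (b) and (c) give $\mathbb Ee^{|\Theta(x)|}\le Ce^{3|x|/4}$. By Jensen's inequality, $\mathbb Ee^{|x_{k+1}|}\le C(\mathbb Ee^{|x_k|})^{3/4}$. It follows that $\sup_k\mathbb Ee^{\theta|H(x_k)|}\le C_x$.

Iterating (11) yields $m_k\le C_x(1+e^{-\theta k/2}|x-y|^{-\theta})$. Finally, Cauchy–Schwarz gives

$$\mathbb E|x_k-y_k|^{-\theta/2}\le m_k^{1/2}\left(\mathbb Ee^{-\theta H(x_k)}\right)^{1/2}.$$

Take $p=\theta/2$ and $c=\theta/4$. ∎

### Proof of Theorem 4

For $\Theta=\varphi_T$, condition (a) follows from Grönwall's inequality, condition (b) follows from the decomposition preceding (10), and condition (c) is trivial. Lemma 2 gives (3) at multiples of $T$, after rescaling $c$. Between these times, distances change by a factor of at most $e^{LT}$. This proves part 1.

For part 2, let $|\delta|=1$ and substitute $y=x+\epsilon\delta$ in (3). Multiply by $\epsilon^p$ and let $\epsilon\downarrow0$. Fatou's lemma gives

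$$\mathbb E|J_t(x)\delta|^{-p}\le C_xe^{-ct}.$$

Markov's inequality and Borel–Cantelli prove the claim along integer times. The bounded Hessian extends it to all times.

For part 3, fix $x\ne y$. By (3),

$$\sup_{t\ge0}\mathbb P\left(|\varphi_t(x)-\varphi_t(y)|\le\epsilon\right)\le C_{x,y}\,\epsilon^p.$$

Any event on which the distance tends to zero in probability along a deterministic sequence therefore has probability at most $C_{x,y}\epsilon^p$. Since $\epsilon$ is arbitrary, the event is null.

For $d>2$, the first two coordinates evolve autonomously, and every nonempty open set contains two points that differ in those coordinates. ∎

### Proof of Corollary 1

Put $h=K\eta$, and let $\Theta$ consist of $\lfloor T/h\rfloor$ rounds. We verify Lemma 2 for small $h$. Constants may depend on $T$ and the clients, but not on $K$ or $\eta$.

**Condition (a).** One round has Jacobian within $Ch$ of the identity and second derivative bounded by $Ch$. Composing at most $T/h$ rounds gives (a).

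**Condition (b).** The derivative of $\Theta(x)$ with respect to any one Gaussian vector has norm at most $C\sqrt{\eta/N}$. There are at most $NT/\eta$ such vectors. Thus $\Theta(x)$ is a $C$-Lipschitz function of a standard Gaussian vector, and Gaussian concentration gives (b).

**Condition (c).** Generate the client noises from independent Brownian motions $W^i$, and drive (1) by $W=N^{-1/2}\sum_iW^i$. Index the local steps consecutively by $l$. Let $x_l^i$ and $J_l^i$ be the local models and their Jacobians with respect to the initial point. Server averaging leaves their means $\bar x_l,\bar J_l$ unchanged, so

$$\bar x_{l+1}=\bar x_l-\frac\eta N\sum_i\nabla f_i(x_l^i)+\sqrt2\,(W_{(l+1)\eta}-W_{l\eta}),$$

$$\bar J_{l+1}=\bar J_l-\frac\eta N\sum_i\nabla^2f_i(x_l^i)J_l^i.$$

Linear growth of the gradients and Grönwall's inequality give $\mathbb E|x_l^i|\le C(1+|x|)$ for $l\eta\le T$. The clients were last averaged at most time $h$ earlier. Hence

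$$\mathbb E|x_l^i-\bar x_l|\le C\sqrt h\,(1+|x|),\qquad\|J_l^i-\bar J_l\|\le Ch.$$

The two recursions are therefore the Euler scheme for $(\varphi_t,J_t)$, with an additional error of expected size at most $C\eta\sqrt h(1+|x|)$ per step. The Euler discretization error per step satisfies the same bound.

Apply Grönwall's inequality first to the positions and then to the uniformly bounded Jacobians. The total error, including the final time interval of length less than $h$, is at most $C\sqrt h(1+|x|)$. Thus (c) holds once $h$ is small enough.

Lemma 2 proves the assertion at the ends of blocks. The bi-Lipschitz bound for individual rounds extends it to every round. ∎
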